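# An Exponential Separation Between Feedback Alignment and Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback alignment (FA) trains a neural network by sending errors backward through fixed random weights. It trails backpropagation on tasks with many outputs and in convolutional networks. However, the known proofs of a gap concern narrow linear networks, where extra width closes it. We prove that the gap can be exponential. Our results are: (1) a task with $d$-dimensional Gaussian inputs that backpropagation learns in polynomial time with one hidden neuron, while FA with up to $e^{cd}$ such neurons and any constant learning rates makes essentially no progress for exponential time; (2) a confinement theorem explaining this failure; and (3) a lower bound for FA and direct FA at any depth and with any activation, which separates them from backpropagation on ReLU networks of every sufficiently large polynomial width. The first result uses an oscillating activation and also holds for a convolutional network with scalar output. No complexity assumptions are needed.

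## 1. Introduction

Backpropagation (BP) requires each backward connection to carry the same weight as the corresponding forward connection. No known neural mechanism provides this symmetry (Grossberg, 1987; Crick, 1989). Lillicrap et al. (2016) discovered that networks can learn when the backward weights are random and fixed. This raised a basic question: can fixed random feedback learn whatever BP learns, at comparable cost?

Experiments show a persistent gap on convolutional networks and on problems with many classes (Bartunov et al., 2018; Moskovitz et al., 2018). Robertson and Koyejo (2024) explain alignment through a conservation law and study convergence for a scalar output. Their multi-class experiments also find FA well behind BP. Such experiments leave open whether a wider network, better learning rates or longer training would close the gap.

We show that in general they cannot. Our contributions are:

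1. **Exponential Separation:** We give a task that a network with one hidden neuron represents exactly and that BP learns in polynomial time. With the same architecture and initialization, FA fails at every width up to $e^{cd}$, for all layerwise learning rates, for exponential time (Theorem 5.3).
2. **Confinement:** We prove that, on this task, fixed feedback keeps the displacement of each neuron in a cone around a random direction. The cone does not depend on time or on the learning rates, and its angle does not depend on the width (Theorem 5.2).
3. **Arbitrary Architectures:** For every polynomial width bound, we give a task on which noisy FA needs exponentially many steps, whatever the depth, activation or hidden-layer optimizer. BP learns it in polynomially many steps on a ReLU network (Theorem 5.4 and Corollary 5.5).

The main technical difficulty is that the task is easy for BP, so no lower bound for general gradient methods applies. FA also has no evident decreasing objective, and its weights can move far from initialization. We control it through an energy balance for the readout that holds separately along every feedback direction.

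Section 2 reviews earlier work and Section 3 defines the task and learning rules. Section 4 reduces FA to a linear system. Section 5 states the results and Section 6 concludes. Appendix A contains the remaining proofs.

## 2. Related Work

**The Empirical Gap:** FA and direct feedback alignment (DFA; Nøkland, 2016) scale poorly to large vision problems. Even with orthogonalized updates and normalization, Boeshertz et al. (2026) report 27.4% ImageNet accuracy for FA against 68.2% for BP on ResNet-18. Rules that copy signs or learn the feedback do much better (Moskovitz et al., 2018; Akrout et al., 2019). Our lower bounds concern fixed feedback only.

**Convergence of Feedback Alignment:** Convergence is known for several classes of linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021) and in the kernel regime (Song et al., 2021). Refinetti et al. (2021) express the weights of linear networks through accumulated errors, as we do. Identity (6) below is a version of the conservation laws of Lillicrap et al. (2016) and Robertson and Koyejo (2024). Identity (5) is a dissipation identity of the kind used in control theory (Willems, 1972).

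**Earlier Separations:** The closest work is Garg and Vempala (2021). In low-rank matrix factorization, they show that stationary points of FA use random combinations of singular vectors, whereas BP finds the leading ones. This yields error at least $0.74$ against the optimal $0.5$. The gap disappears once the width reaches the rank of the target. Hanut and Kadmon (2025) study a related obstruction for low-rank feedback. We build on the contrast identified by Garg and Vempala. To our knowledge, no superpolynomial separation was previously known.

**Hardness of Gradient-Based Learning:** Periodic functions of a hidden direction are hard for gradient methods (Shalev-Shwartz et al., 2017; Shamir, 2018). Daniely and Malach (2020) and Malach et al. (2021) attach an easy hint to a hard target in order to separate networks from kernels. We adopt that design, with a hint that BP can use and FA cannot. Our proof of Theorem 5.4 compares training with an uninformative run, as in Abbe and Sandon (2020), and uses a second-moment bound familiar from spiked covariance models (Perry et al., 2018). The weight-decay steps in Corollary 5.5 follow Damian et al. (2022).

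## 3. Preliminaries

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Inputs are $x\sim N(0,I_d)$, and $\|g\|_2^2=\mathbb E\|g(x)\|_F^2$. The dimension $d$ is sufficiently large. The letters $c,C$ denote positive constants that may change between lines.

A quantity is *negligible* if it is at most $e^{-cd^2}$. It remains negligible after multiplication by $e^{O(d)}$. For every monomial $P$ of degree at most two,

$$\big|\mathbb E[P(x)e^{i\xi\cdot x}]\big|\le(1+\|\xi\|^2)\,e^{-\|\xi\|^2/2}.\tag{1}$$

**The Task:** Let $\psi(z)=\sqrt2\sin(dz)$ and $\gamma=d^{-2}$. For an unknown unit vector $u$ and a parameter $\varepsilon\in(0,1]$, set

$$w_*=\sqrt d\,u,\qquad T=I+\varepsilon uu^\top,\qquad y(x)=\big(\psi(w_*\cdot x),\ \gamma Tx\big)\in\mathbb R^{1+d}.$$

Outputs are numbered $0,\dots,d$, and $e_0$ is the first output basis vector. Output $0$ carries almost all the variance. The other outputs form a linear hint whose top singular vector is $u$. The loss is $\mathcal L=\frac12\|\delta\|_2^2$, where $\delta=y-f$ is the residual. The zero predictor has loss $\frac12+O(d^{-3})$.

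**Neural Networks:** Until Section 5.3 we use one hidden layer of width $m$ and a linear skip connection:

$$f(x)=Vx+A\phi(Wx),\qquad \phi(z)=z+\psi(z).$$

The rows of $W\in\mathbb R^{m\times d}$ are $w_j$, and the columns of $A\in\mathbb R^{(1+d)\times m}$ are $a_j$. Width one represents $y$ exactly: take $w_1=w_*$ and $a_1=e_0$, and let $V$ supply the remaining linear map.

**Learning Rules:** Given a feedback matrix $B\in\mathbb R^{(1+d)\times m}$ with columns $b_j$, the FA flow is

$$\dot w_j=\eta_1\mathbb E[(b_j\cdot\delta)\,\phi'(w_j\cdot x)\,x],\qquad \dot A=\eta_2\mathbb E[\delta\,\phi(Wx)^\top],\qquad \dot V=\eta_3\mathbb E[\delta x^\top].\tag{2}$$

BP replaces $b_j$ by $a_j$. The rates $\eta_1,\eta_2>0$ and $\eta_3\ge0$ are constant in time. Both rules start from $A=0$, $V=0$ and a matrix $W_0$ with independent $N(0,1/d)$ entries. The entries of $B$ are independent $N(0,1)$, and any other feedback scale can be absorbed into $\eta_1$.

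**Convolutional Form:** Suppose the input consists of independent Gaussian patches $x_0,\dots,x_d$ and the scalar label is $\sum_p y_p(x_p)$. Then $\sum_p f_p(x_p)$ is a convolutional network with $m$ filters, a dense readout and a skip connection. Each $\delta_p$ is odd and hence has mean zero. Cross terms between patches therefore vanish, and the loss and both flows are exactly those above. All our results about (2) hold for this network too.

## 4. Proposed Framework

We split the target and each neuron into a linear part and an oscillating part. While the neurons stay away from one another and from $\pm w_*$, the oscillating parts are almost orthogonal. Their only effect is then a ridge penalty on the readout.

To analyze FA, replace $B$ by $B/(\gamma\sqrt d)$ and time by $\eta_1\gamma\sqrt d\,t$. The three rates become $1$, $r>0$ and $\nu\ge0$. Since $\gamma\sqrt d\le1$, original times up to $e^d/\eta_1$ correspond to new times at most $e^d$. Define

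$$M=\mathbb E[yx^\top],\qquad \widetilde W=\mathbb E[\phi(Wx)x^\top],\qquad Q=\mathbb E[\delta x^\top],\qquad U(t)=\int_0^tQ .$$

Thus $V=\nu U$. By (1), $M$ differs negligibly from the matrix $M_0$ whose row $0$ is zero and whose other rows form $\gamma T$.

**Definition 4.1.** The matrix $W$ is *$\varrho$-separated* if all the vectors $w_j$, $w_j\pm w_*$ and $w_j\pm w_l$ with $j\ne l$ have norm at least $\varrho$.

**Definition 4.2.** A trajectory on $[0,t_*]$ with $U(0)=0$ and $A(0)=0$ is *$\iota$-linear* if

$$\dot U=Q=M-\nu U-A\widetilde W,\qquad \dot A=r(Q\widetilde W^\top-A+\Xi),\qquad \widetilde W=W_0+B^\top U+\Delta,\tag{3}$$

where the error terms satisfy

$$\sup_t\|\Delta\|+(1+\|B\|)^2\int_0^{t_*}\big(\|\Xi\|(1+\|A\|)+\|\Delta\|\|Q\|\big)\,dt\le\iota.\tag{4}$$

**Lemma 4.3.** *The FA flow exists for all time. Fix a constant $\varrho>0$ and suppose that $m\le e^d$ and $\|B\|\le e^{2d}$. If $W$ is $\varrho$-separated on $[0,t_*]$ with $t_*\le e^d$, then the trajectory is $\iota$-linear there for a negligible $\iota$ independent of $r$ and $\nu$. On that interval, $\|\widetilde W-W\|\le\iota$ and $\mathcal L\ge\frac12-\iota$.*

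The proof is in Appendix A.1. It remains to show that the linear system (3) cannot break the separation.

## 5. Theoretical Results

We first prove confinement, then deduce the exponential separation, and finally treat general architectures.

### 5.1. Confinement During Training

A vector $v\in\mathbb R^m$ specifies a linear combination of neurons. Define

$$\ell_v=M^\top Bv,\qquad z_v=U^\top Bv,\qquad q_v=Q^\top Bv,\qquad \alpha_v=A^\top Bv,$$

$$D_v(t)=\int_0^t\big(\|q_v\|^2+\|\alpha_v\|^2\big).$$

Up to the error $\Delta$, the vector $z_v$ is the displacement of this combination. The fixed vector $\ell_v$ is the linear part of the label as seen through its feedback weights. Note that $D_v$ never decreases.

**Lemma 5.1.** *On an $\iota$-linear trajectory, the following hold for $\|v\|\le2$, each with additive error at most $4\iota$:*

$$\ell_v\cdot z_v= D_v+\frac{\|\alpha_v\|^2}{2r}+\frac\nu2\|z_v\|^2,\tag{5}$$

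$$v\cdot\Big(\frac{\alpha_v}r+\int_0^t\alpha_v\Big)=(W_0^\top v)\cdot z_v+\frac12\|z_v\|^2.\tag{6}$$

*Proof.* Drop the subscript. By (3),

$$\dot z=q=\ell-\nu z-\widetilde W^\top\alpha,\qquad \dot\alpha/r=\widetilde Wq-\alpha+\Xi^\top Bv.\tag{7}$$

Take the inner product of the second equation with $\alpha$, substitute $\alpha\cdot\widetilde Wq=(\ell-\nu z-q)\cdot q$, and integrate. This gives (5). For (6), take the inner product with $v$ and substitute $\widetilde W^\top v=W_0^\top v+z+\Delta^\top v$. Both errors are bounded by (4). ∎

Identity (5) says that all dissipation is stored as displacement along $\ell_v$. Identity (6) limits how fast the weights can grow. The two scales match, whatever the learning rates.

**Theorem 5.2 (Confinement).** *For every $K\ge1$ there are $c_0,\iota_0\in(0,1]$ with the following property. Let $\Pi$ be the orthogonal projection onto the row space of $B$. Suppose that, for some $N\ge1$,*

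$$\|W_0\|\le KN,\qquad \|B^\top M\|\le KN,\qquad\|\Pi W_0\|\le K,\tag{8}$$

*and that $v$ satisfies*

$$\|v\|\le2,\qquad\|\Pi v\|\le K/N,\qquad\tfrac12\le\|\ell_v\|\le4.\tag{9}$$

*Then on every $\iota_0$-linear trajectory, for any $r>0$ and $\nu\ge0$,*

$$\|z_v(t)\|\ge\tfrac14\quad\Longrightarrow\quad\ell_v\cdot z_v(t)\ge c_0\|z_v(t)\|.$$

The proof is in Appendix A.2. Gaussian weights satisfy the hypotheses with $N=\sqrt{1+m/d}$ and an absolute constant $K$.

### 5.2. Connecting Confinement to Failure

**Theorem 5.3 (Exponential Separation).** *There are absolute constants $c,C>0$ such that the following hold for $\varepsilon=1$ and every unit vector $u$.*

1. *Let $m=1$. There are rates in $[d^{-C},d^C]$, independent of $u$, for which the BP flow satisfies*
$$\mathcal L(t)\le e^{-d}\quad\text{for all }t\ge d^C$$
*with probability at least $1-1/d$. For any $\rho\in[e^{-d},1]$, minibatch stochastic gradient descent reaches loss at most $\rho$ with $\mathrm{poly}(d,1/\rho)$ samples and steps, with probability at least $1-2/d$.*

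2. *Let $1\le m\le e^{cd}$. With probability at least $1-e^{-cd}$ over $W_0$ and $B$, simultaneously for all rates, the FA flow satisfies*
$$\mathcal L(t)\ge\tfrac12-e^{-d}\quad\text{for all }t\le e^d/\eta_1.$$

The factor $1/\eta_1$ sets the unit of time, since multiplying all rates by a constant only speeds up the flow.

*Proof sketch.* Under BP, the readout of a neuron tracks a multiple of $Tw$, so the neuron is driven by $T^2w$. This is a power iteration. It turns $w$ toward $u$ while $\|w\|$ grows, until the neuron reaches $\pm w_*$.

Under FA, the vectors $\ell_v$ are almost orthogonal to $u$ and to the corresponding initial weights. A displacement that reaches $\pm w_*$, or brings two neurons together, therefore lies outside the cone of Theorem 5.2. Separation persists, and Lemma 4.3 keeps the loss near $\frac12$ or above. The full proofs are in Appendices A.3 and A.4. ∎

### 5.3. Arbitrary Depth and Activation

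Now let $f(x)=Ah(x;\theta)$, where $h(x;\theta)\in\mathbb R^m$ is any feature map. Skip connections to the output and an output bias count as features. Write $h_t=h(\cdot\,;\theta_t)$ and consider the discrete scheme

$$\begin{aligned}G_t&=\mathbb E[J(x;\theta_t)B^\top\delta_t(x)]+\tau\xi_t,\qquad\theta_{t+1}=F_t(\theta_0,G_0,\dots,G_t),\\ A_{t+1}&=(1-\eta_t\lambda_t)A_t+\eta_t\mathbb E[\delta_th_t^\top].\end{aligned}\tag{10}$$

Here $B\in\mathbb R^{(1+d)\times n}$ and the noise vectors $\xi_t$ have independent $N(0,1)$ entries. The entries of $A_0$ are independent $N(0,\sigma^2)$ with $\sigma\ge0$. The maps $h,J,F_t$, the initialization $\theta_0$ and the schedules $\eta_t,\lambda_t\ge0$ are arbitrary, but independent of $(u,B,A_0,\xi)$.

For FA, $B$ is the last feedback matrix and $n\le m$. The matrix $J$ contains the rest of the backward pass, including all other feedback matrices. For DFA, $B$ concatenates the direct feedback matrices and $n$ counts all hidden units. BP replaces $B$ by $A_t$ and takes $J=(\partial h/\partial\theta)^\top$. The maps $F_t$ allow momentum, adaptive or orthogonalized updates, and weight decay.

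Call the scheme *$\Lambda$-bounded* if the following hold for every history:

- the number of steps and $m,\ n,\ \sigma,\ 1/\tau,\ \eta_t,\ \|h_t\|_2,\ \|J(\cdot\,;\theta_t)\|_2$ are all at most $\Lambda$;
- the readout step is stable, meaning $\eta_t(\lambda_t+\|\mathbb E[h_th_t^\top]\|)\le2$.

**Theorem 5.4 (Any Architecture).** *There is an absolute constant $c>0$ with the following property. Let $u$ be uniform on the sphere, $\varepsilon\le\frac14$ and $m+n\le cd/\varepsilon^2$. For every $e^{cd}$-bounded scheme (10), with probability at least $1-e^{-cd}$, every iterate has $\mathcal L\ge\frac12-e^{-cd}$.*

The noise may be exponentially small. The key observation is that $B^\top A_t$ obeys a closed recursion, so the hidden layers see the labels only through $B^\top y$. Each column of $B$ then supplies just one sample from $N(0,T^2)$, however long training lasts.

**Corollary 5.5 (ReLU Networks).** *Fix an integer $k\ge9$, let $\varepsilon=d^{-k/2}$, and let $u$ be uniform. Consider the network with features $1$, $x$ and $\mathrm{ReLU}(w_j\cdot x+1)$ for $j\le d^k$. A $\mathrm{poly}(d)$-bounded run of BP trains it to $\mathcal L\le1/d$ with probability at least $1-1/d$. Every $e^{cd}$-bounded run of FA fails as in Theorem 5.4, on this network and on every other network with at most $2d^k$ features.*

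Both proofs are in Appendices A.5 and A.6.

**Comparisons and Limitations:** The separation of Garg and Vempala (2021) is a constant factor in loss and vanishes at linear width. Theorem 5.3 separates exponentially small loss from trivial loss and survives exponential width. It uses a specific activation whose frequency grows with $d$, zero initial readout and no weight decay, and its lower bound concerns the flow.

Theorem 5.4 removes those restrictions. In exchange, it needs noise in the hidden updates, and the task depends on the width bound. Both lower bounds use the square loss, population updates and independent Gaussian feedback. The tasks are constructed, so we do not claim that they identify the cause of the gap on any particular dataset.

## 6. Conclusion and Future Work

On a given architecture, polynomially more width and time cannot in general compensate for fixed random feedback. BP repeatedly adjusts which combination of errors a neuron receives. FA fixes that combination at initialization, and its conservation and dissipation laws can then keep every neuron away from the required feature. Two questions remain open: whether a single task defeats FA on ReLU networks of all subexponential widths, and how little adaptation of the feedback suffices to remove the obstruction.

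## Impact Statement

This work is theoretical. It may inform the choice of learning rules for neuromorphic hardware and for models of the brain.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 4.3

Along the flow,

$$\frac d{dt}\Big(\frac{\|A\|_F^2}{2r}+\frac\nu2\|U\|_F^2\Big)=\mathbb E[\delta\cdot f]=\mathbb E[\delta\cdot y]-\|\delta\|_2^2\le\tfrac12\|y\|_2^2-\tfrac12\|\delta\|_2^2 .$$

The quantity being differentiated is nonnegative and starts at zero. Hence $A$ and $V$ are bounded on finite intervals, and

$$\int_0^t\|\delta\|_2^2\le t\|y\|_2^2\le2t.\tag{11}$$

Since $\phi'$ is bounded, (11) also bounds $W$ on finite intervals. This proves global existence.

Let $g$ and $g_*$ be $\psi(Wx)$ and $\psi(w_*\cdot x)$ minus their $L^2$ projections onto linear functions. Then, exactly,

$$\phi(Wx)=\widetilde Wx+g,\qquad\delta=Qx+e_0g_*-Ag,\qquad Q=M-\nu U-A\widetilde W .$$

We also have

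$$\mathbb E[\psi(w\cdot x)\psi(w'\cdot x)]=e^{-d^2\|w-w'\|^2/2}-e^{-d^2\|w+w'\|^2/2}.\tag{12}$$

Under separation, (1) and (12) show that $\widetilde W-W$ is negligible and that the Gram matrix of $(g_*,g_1,\dots,g_m)$ differs negligibly from the identity. Thus, for a negligible $\iota'$,

$$\|\delta\|_2^2\ge\|Q\|_F^2+(1-\iota')(1+\|A\|_F^2).$$

This gives the loss bound. Together with (11), it also gives

$$\int_0^{t_*}(1+\|A\|^2+\|Q\|^2)\le4e^d.\tag{13}$$

Next,

$$\dot A/r=Q\widetilde W^\top+e_0\mathbb E[g_*g^\top]-A\,\mathbb E[gg^\top],$$

so $\|\Xi\|$ is at most a negligible multiple of $1+\|A\|$. Finally,

$$\dot w_j=Q^\top b_j+\mathbb E[(b_j\cdot\delta)\,\psi'(w_j\cdot x)\,x].$$

Expand the last expectation into integrals of the form (1). The frequencies are $\pm d$ times $w_j$, $2w_j$, $w_j\pm w_*$ or $w_j\pm w_l$ with $l\ne j$. No zero frequency arises from $l=j$, because $2\sin z\cos z=\sin2z$. This expectation is therefore at most a negligible multiple of $1+\|A\|+\|Q\|$. By (13), $\Delta$ is uniformly negligible, and so is the left side of (4). ∎

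### A.2. Proof of Theorem 5.2

Constants in this proof depend only on $K$, and $\iota=\iota_0\le1/16$ is sufficiently small. Quantities without a subscript refer to $v$. Fix $t$ with $\|z(t)\|\ge\frac14$.

**Step 1: Stop before the skip connection matters.** Let $s$ be the first time at which $\nu\|z\|=\frac14$, or $s=t$ if this does not happen before $t$. By (5),

$$\tfrac\nu2\|z(t)\|^2\le4\|z(t)\|+4\iota\le5\|z(t)\|.$$

Thus $\nu\|z(t)\|\le10$, and in either case $\|z(s)\|\ge\|z(t)\|/40$.

Put $X=\max_{[0,s]}\|B^\top U\|$. Since $z=(B^\top U)^\top\Pi v$, hypothesis (9) gives

$$X/N\ge\|z(s)\|/K\ge c\|z(t)\|\ge c.\tag{14}$$

In particular, $X\ge c$ and $\|\widetilde W\|\le CX$ on $[0,s]$.

**Step 2: Bound the growth.** We claim that

$$X\le CNs,\qquad X^3\le CN(s+1/r).\tag{15}$$

Choose a time in $[0,s]$ and a unit vector $\hat v$ in the row space of $B$ with $\|z_{\hat v}\|=X$. At that time, (5) and (8) give

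$$D_{\hat v}+\frac{\|\alpha_{\hat v}\|^2}{2r}\le KNX+4\iota\le CNX .$$

Since $z_{\hat v}=\int q_{\hat v}$, Cauchy–Schwarz gives $X^2\le sD_{\hat v}$. This proves the first bound in (15).

Now apply (6) to $\hat v$. We have $\|W_0^\top\hat v\|\le\|\Pi W_0\|\le K$, so Cauchy–Schwarz yields

$$\tfrac12X^2-KX-4\iota\le\frac{\|\alpha_{\hat v}\|}r+\sqrt{sD_{\hat v}}\le\sqrt{(s+2/r)\,CNX}.$$

If $X\ge8K$, the left side is at least $X^2/4$, which proves the second bound. If $X<8K$, the second bound follows from the first.

**Step 3: Bound the dissipation from below.** We claim that $D(s)\ge cX/N$. On $[0,s]$, equation (7) gives

$$\tfrac14\le\|\ell-\nu z\|\le\|q\|+CX\|\alpha\|.\tag{16}$$

Squaring and integrating yields $D(s)\ge cs/X^2$. If $s\ge1/r$, the claim follows from (15).

Suppose instead that $s<1/r$, and put $s_0=\min\{s,\,1/(rX^2)\}$. By (14) and (15), $s_0\ge cX/N\ge c$. On $[0,s_0]$, variation of constants in (7) gives

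$$\|\alpha\|\le r\big(CX\sqrt{s_0D(s)}+2\iota\big).$$

Integrate (16) over $[0,s_0]$, using $s_0rX^2\le1$ and $X\ge c$. We obtain

$$s_0/4\le C\sqrt{s_0D(s)}+C\iota.$$

For small $\iota$, this implies $D(s)\ge cs_0\ge cX/N$.

**Step 4: Conclude.** By (5), monotonicity of $D$ and (14),

$$\ell\cdot z(t)\ge D(s)-4\iota\ge c\|z(t)\|-4\iota\ge c_0\|z(t)\|.\qquad∎$$

### A.3. Proof of Theorem 5.3, Part 2

Let $N=\sqrt{1+m/d}$. After normalization, both $\gamma B$ and $W_0$ have $N(0,1/d)$ entries. A $p\times p'$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt{p'}+\sqrt d$ except with probability $e^{-d/2}$. Given $B$, the matrix $\Pi W_0$ is isometric to a Gaussian matrix with at most $d+1$ rows. Hence (8) holds with an absolute $K$, and $\|B\|\le e^{2d}$, except with probability $Ce^{-d/2}$.

Let $\mathcal V$ consist of the standard basis vectors of $\mathbb R^m$ and the sums and differences of two distinct ones. Fix $v\in\mathcal V$. If $m>d+1$, the row space of $B$ is uniformly distributed, so $\|\Pi v\|^2\le Cd/m$ except with probability $Ce^{-cd}$. If $m\le d+1$, then $N\le2$. In both cases $\|\Pi v\|\le K/N$, after enlarging $K$. This fixes $K$ and hence $c_0$.

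Up to a negligible error, $\ell_v\sim N(0,\|v\|^2T^2/d)$. Independently, $p_v:=W_0^\top v\sim N(0,\|v\|^2I/d)$. Therefore, except with probability $Ce^{-cd}$,

$$0.9\le\|p_v\|\le1.5,\qquad\tfrac12\le\|\ell_v\|\le4,\qquad|\ell_v\cdot p_v|\le\frac{c_0}8,\qquad|\ell_v\cdot u|\le\frac{c_0}8 .$$

Since $|\mathcal V|\le2m^2$, all these bounds hold together with the required probability if the constant in $m\le e^{cd}$ is small enough. This event does not involve the learning rates.

Initially $W$ is $0.9$-separated. Suppose it is $(c_0/40)$-separated on $[0,t_*]$ with $t_*\le e^d$. Then Lemma 4.3 and Theorem 5.2 apply on that interval.

Let $v\in\mathcal V$, and let $o$ be $p_v$ or $p_v\pm w_*$. In each case $\|o\|\ge0.9$ and $|\ell_v\cdot o|\le c_0\|o\|/4$. If $\|z_v\|\le\|o\|/2$, then $\|o+z_v\|\ge0.45$. Otherwise $\|z_v\|\ge\frac14$, and confinement gives

$$4\|o+z_v\|\ge\ell_v\cdot(o+z_v)\ge c_0\|z_v\|-\frac{c_0}4\|o\|\ge\frac{c_0}4\|o\|.$$

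In both cases $\|o+z_v\|\ge c_0/20$.

Now $W^\top v$ differs negligibly from $p_v+z_v$. Hence $W$ is in fact $(c_0/30)$-separated on $[0,t_*]$. By continuity, separation persists up to time $e^d$, and Lemma 4.3 gives the loss bound. ∎

### A.4. Proof of Theorem 5.3, Part 1

Write $\theta=(w,a,V)$ and take the rates $H=\mathrm{diag}(1,d^k,d^{-k})$, where $k$ is a large constant. We analyze any absolutely continuous path with

$$\dot\theta=-H\nabla\mathcal L(\theta)+\xi,\qquad\|\xi\|\le\rho d^{-3k}.\tag{17}$$

Call a quantity *small* if it is at most $d^{-k+C}$, with $C$ independent of $k$.

Let $\mu=w\cdot u$, $\chi=\|w-\mu u\|$ and $S=1+\|w\|^2$. With probability at least $1-1/d$, we have $|\mu(0)|\ge d^{-2}$ and $0.9\le\|w(0)\|\le1.1$. The symmetry $(w,a)\mapsto(-w,-a)$ lets us assume $\mu(0)>0$.

Consider the region

$$\Omega=\{\mu\ge d^{-2}/2,\ \ \tfrac12\le\|w\|\le d^3,\ \ \|a\|+\|V\|_F\le d\}.$$

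By (1) and (12), on $\Omega$ the loss differs negligibly, in value and gradient, from

$$L_0=\tfrac12\|R\|_F^2+\tfrac12\|a-\kappa e_0\|^2+\tfrac12(1-\kappa^2),$$

where $R=M_0-V-aw^\top$ and $\kappa=e^{-d^2\|w-w_*\|^2/2}$. We may thus replace $\mathcal L$ by $L_0$ in (17) after doubling the bound on $\xi$.

**Reaching the Target Neuron:** Let $t_1$ be the first time at which $\theta$ meets the boundary of $\Omega$, or $\mu=\sqrt d-1/d$, or $t=d^{20}$. On $[0,t_1]$, $V$ is small and $\|\dot w\|\le d^C$. Moreover,

$$\nabla_aL_0=S(a-a_*(w))+Vw,\qquad a_*(w)=\frac{M_0w+\kappa e_0}S.$$

It follows that $\|a-a_*\|$ is at most $e^{-d^kt}$ plus a small quantity.

At $a=a_*$ and $V=0$,

$$L_0=\tfrac12+\tfrac12\|M_0\|_F^2-\Phi(w),\qquad\Phi(w)=\frac{\gamma^2\|Tw\|^2+\kappa^2}{2S}.$$

Hence $\dot w=\nabla\Phi+\zeta$, where $\int_0^{t_1}\|\zeta\|$ is small. Explicitly,

$$\nabla\Phi=\gamma^2\Big(\frac{T^2w}S-\frac{\|Tw\|^2w}{S^2}\Big)+\kappa^2\Big(\frac{d^2(w_*-w)}S-\frac w{S^2}\Big).$$

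The second term decreases $\chi$. It increases $\mu$, because $d^2(\sqrt d-\mu)\ge d\ge\mu/S$. Since $\|Tw\|^2=4\mu^2+\chi^2$, almost everywhere

$$\dot\mu\ge\frac{\gamma^2\mu(4+3\chi^2)}{S^2}-\|\zeta\|,\qquad\dot\chi\le\frac{\gamma^2\chi(1-3\mu^2)}{S^2}+\|\zeta\|.$$

These imply

$$\dot\mu\ge\tfrac12d^{-18}-\|\zeta\|,\qquad\frac d{dt}\frac\chi\mu\le-\frac{3\gamma^2}S\,\frac\chi\mu+d^C\|\zeta\|.\tag{18}$$

So $t_1<d^{20}$, and $\mu$ never falls by more than a small amount. Put $\Theta(t)=\int_0^t\gamma^2/S$. Then $\chi/\mu$ is at most $2d^2e^{-3\Theta}$ plus a small quantity. In particular, $\|w\|\le3d^{5/2}$.

Until $\mu$ first reaches $\sqrt d-1$, the value $\kappa$ is negligible. Up to an error with small integral, we then have

$$\dot S=\frac{2\gamma^2\|Tw\|^2}{S^2}\in\Big[0,\frac{8\gamma^2}S\Big].\tag{19}$$

Thus $\|w\|\ge0.8$ until that time, and afterwards $\mu\ge\sqrt d-2$. Also $\|a\|\le3$. The path therefore does not meet the boundary of $\Omega$, so $\mu(t_1)=\sqrt d-1/d$.

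By (19), $(\sqrt d-1)^2\le3+8\Theta(t_1)$, which gives $\Theta(t_1)\ge d/10$. Hence $\chi(t_1)$ is small, $\|w(t_1)-w_*\|\le2/d$ and $\kappa^2\ge e^{-4}$. The speed bound on $w$ gives $t_1\ge d^{-C}$, so $a-a_*$ is also small at $t_1$. Since $S\le2d$ and $\|M_0\|_F^2\le2d^{-3}$, there is an absolute $c_1>0$ with

$$L_0(t_1)\le\tfrac12-c_1/d.$$

**Convergence:** On the set $\{L_0\le\frac12-c_1/d\}$ we have $\kappa^2\ge2c_1/d$, $\|w-w_*\|\le1$, $\|a\|\le2$ and $\|R\|_F\le1$. This set lies in the interior of $\Omega$. The gradients are

$$\nabla_VL_0=-R,\qquad\nabla_aL_0=-Rw+a-\kappa e_0,\qquad\nabla_wL_0=-R^\top a-(a\cdot e_0)\nabla\kappa.$$

Read in this order, they bound $\|R\|_F$, $\|a-\kappa e_0\|$ and $\|\kappa\nabla\kappa\|$ by $d^C\|\nabla L_0\|$. Furthermore,

$$1-\kappa^2\le d^2\|w-w_*\|^2=\frac{\|\kappa\nabla\kappa\|^2}{d^2\kappa^4}\le C\|\kappa\nabla\kappa\|^2.$$

Therefore $L_0\le d^C\|\nabla L_0\|^2$ on this set, and (17) gives

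$$\dot L_0\le-\tfrac12d^{-k}\|\nabla L_0\|^2+\tfrac12d^k\|\xi\|^2\le-d^{-k-C}L_0+2\rho^2d^{-5k}.$$

For large $k$ the set is invariant. Since $\log(1/\rho)\le d$, we get $\mathcal L\le\rho$ for all $t\ge d^{k+C}$. Taking $\xi=0$ and $\rho=e^{-d}$ proves the claim for the flow.

**Minibatches:** The argument uses (17) only while the path lies in $\Omega$. On a ball of polynomial radius containing $\Omega$, the gradient of $\mathcal L$ is $d^C$-Lipschitz, and a single-sample gradient has second moment at most $d^C$.

Choose an inverse-polynomial step size so that discretization contributes at most half of the error allowed in (17). Then choose a polynomial batch size. By Chebyshev's inequality and a union bound, sampling contributes at most the other half at every step, with probability at least $1-1/d$. The linear interpolation of the iterates then satisfies (17). ∎

### A.5. Proof of Theorem 5.4

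Let $\Lambda=e^{cd}$ and $\psi_u(x)=\psi(\sqrt d\,u\cdot x)$. Condition on any randomness in $h$, $J$, $F_t$, $\theta_0$ and the schedules. Let $b^\top$ and $a^\top$ be row $0$ of $B$ and $A_0$, and let $B'$ and $A_0'$ contain the other rows. Condition also on $b$ and $a$. By Markov's inequality, we may assume that both have norm at most $\Lambda^3$, at a cost of $2\Lambda^{-3}$ in probability.

**Small Correlations:** A spherical cap of chord radius $s\le1$ has measure at most $s^{d-1}$. For independent uniform $u,u'$, we therefore have $\|u\pm u'\|\ge e^{-5}$ except with probability $2e^{-5(d-1)}$. By (12),

$$\mathbb E_{u,u'}\langle\psi_u,\psi_{u'}\rangle^2\le e^{-4d}.$$

The left side is the squared Hilbert–Schmidt norm of the operator $\mathbb E_u[\psi_u\otimes\psi_u]$ on $L^2$. Its operator norm is thus at most $e^{-2d}$. For any fixed vector-valued $g$, it follows that

$$\Gamma(g,u):=\frac{\|\mathbb E_x[g\psi_u]\|^2}{\|g\|_2^2}\in[0,1],\qquad\mathbb E_u\Gamma(g,u)\le e^{-2d},\tag{20}$$

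with the convention $\Gamma(0,u)=0$.

**The Hint Stays Hidden:** Call the run of (10) with labels $(0,\gamma Tx)$ the *null run*. Put $Z=TB'$ and $Y=T^{-1}A_0'$. In the null run,

$$B^\top\delta_t=\gamma Z^\top x-(B^\top A_t)h_t,\qquad B^\top A_0=ba^\top+Z^\top Y,$$

$$B^\top A_{t+1}=(1-\eta_t\lambda_t)B^\top A_t+\eta_t\mathbb E[(B^\top\delta_t)h_t^\top].$$

By induction, its hidden trajectory is a function of $(Z,Y,\xi)$ that does not otherwise involve $u$.

Let $P_u$ be the law of $(Z,Y,\xi)$ given $u$, and let $P$ be its law when $T=I$. The two differ only by factors $(1+\varepsilon)^{\pm2}$ in the variances of at most $m+n$ independent Gaussian coordinates. A variance factor $1+s$ contributes $(1-s^2)^{-1/2}$ to the second moment of the likelihood ratio. Here $|s|\le9\varepsilon/4\le9/16$, so this is at most $e^{6\varepsilon^2}$. Hence

$$\mathbb E_P(dP_u/dP)^2\le e^{6cd}.$$

Under $P$, the hidden trajectory is independent of $u$. Write $J_t=J(\cdot\,;\theta_t)$. Cauchy–Schwarz and (20) give

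$$\mathbb E_{\rm null}\,\Gamma(g,u)\le e^{3cd}e^{-d}\le e^{-d/2}\qquad\text{for }g\in\{h_t,\ J_tb\}.\tag{21}$$

**Comparison With the True Run:** Fix $(u,B,A_0)$ and give both runs the same history $G_0,\dots,G_{t-1}$. Their hidden parameters then agree. Their readouts differ only in row $0$, by a vector $\omega_t$ with $\omega_0=0$ and

$$\omega_{t+1}=\big((1-\eta_t\lambda_t)I-\eta_t\mathbb E[h_th_t^\top]\big)\omega_t+\eta_t\mathbb E[h_t\psi_u].$$

By stability, the matrix in this recursion has norm at most one. Thus

$$\|\omega_t\|\le\Lambda\sum_{i<t}\|\mathbb E[h_i\psi_u]\|\le\Lambda^3 .$$

For the same reason, row $0$ of the null readout has norm at most $\|a\|$.

The conditional laws of $G_t$ are Gaussian with covariance $\tau^2I$. Their means differ by $\mathbb E[J_tb\,(\psi_u-\omega_t\cdot h_t)]$. By (21), this difference has mean square at most $\Lambda^Ce^{-d/2}$ in the null run. The chain rule for relative entropy gives

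$$\mathrm{KL}(\text{null}\,\|\,\text{true})\le\Lambda^Ce^{-d/2}$$

for the joint laws of $(u,B,A_0,G_0,G_1,\dots)$. By Pinsker's inequality, their total variation distance is at most $\Lambda^Ce^{-d/4}$.

By (21), Markov's inequality and a union bound, the null run satisfies $\Gamma(h_t,u)\le e^{-d/4}$ for all $t$, except with probability $2\Lambda e^{-d/4}$. The true run therefore does so except with probability $\Lambda^Ce^{-d/4}$. On that event, output $0$ alone gives

$$2\mathcal L\ge\|\psi_u\|_2^2-2(\|a\|+\|\omega_t\|)\,\|\mathbb E[h_t\psi_u]\|\ge1-\Lambda^Ce^{-d/8}.$$

All exponents $C$ are absolute, so a sufficiently small $c$ completes the proof. ∎

### A.6. Proof of Corollary 5.5

For FA we have $(m+n)\varepsilon^2\le4$, so Theorem 5.4 applies.

For BP, let $\eta=d^{-k'}$ for a large constant $k'$. The notation $O^*$ hides polynomial factors in $d$ that do not depend on $k'$. Take $\tau=\eta^2$, $A_0=0$ and $w_j(0)=d^{-2}g_j$ with independent $g_j\sim N(0,I_d)$. With probability $1-e^{-cd}$, all $\|g_j\|\le2\sqrt d$ and all noise terms used below are $O^*(\eta^2)$. Projecting each $w_j$ onto the ball of radius $d^4$ makes the scheme polynomially bounded, and this projection will never be active.

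**Finding the Direction:** Alternate two steps.

1. Freeze the hidden layer. Update the readout with $\eta_t=\eta$ and $\lambda_t=1/\eta$.
2. Freeze the readout. Set $W=G_t/(\eta\gamma^2(1+\varepsilon)^2)$. This is a gradient step whose weight decay is the inverse of its step size.

While all $\|w_j\|\le1/d$, every ReLU is in its linear region outside a negligible set of inputs. Since $\mathbb Ey=0$, the first step gives, inductively, $A=O^*(\eta)$ and $a_j=\eta M_0w_j+O^*(\eta^2)$. The block of $G_t$ belonging to neuron $j$ is then $M_0^\top a_j+O^*(\eta^2)$. Each round therefore performs

$$w_j\leftarrow\frac{T^2w_j}{(1+\varepsilon)^2}+O^*(\eta).$$

This linear map fixes $u$ and multiplies $u^\perp$ by $(1+\varepsilon)^{-2}$. For large $k'$, the bound $\|w_j\|\le1/d$ persists for $\lceil d/\varepsilon\rceil$ rounds. Multiply the last hidden update by $d^5$. We obtain

$$w_j=d^3(g_j\cdot u)\,u+O^*(\eta).$$

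**Fitting the Readout:** Up to $O^*(\eta)$ in $L^2$, neuron $j$ is now a function of $z=u\cdot x$ with a kink at $z_j=-1/(d^3g_j\cdot u)$. It equals $|z_j|^{-1}\mathrm{ReLU}(\pm(z-z_j))$.

The kinks are independent and have density at least $cd^{-5}$ on $d^{-3}\le|z|\le d$. Partition this set into intervals of length $d^{-3}$. As there are at least $d^9$ neurons, every interval contains a kink with probability $1-e^{-cd}$.

Interpolate $\psi(\sqrt d\,z)$ linearly between the kinks in $[-d,d]$, and extend the interpolant by constants. The target is $\sqrt2\,d^{3/2}$-Lipschitz and consecutive kinks are at most $4d^{-3}$ apart, so the $L^2$ error is $O(d^{-3/2})$. Each change of slope is $O(d^{3/2})$. The interpolant is therefore a combination of $1$, $z$ and these neurons with polynomially bounded coefficients. The other outputs are linear in $x$.

Hence some readout $A^\circ=O^*(1)$ has loss $O(d^{-3})$. Freeze the hidden layer and run gradient descent on the readout without weight decay. This is a convex quadratic problem with polynomial smoothness and polynomial initial distance to $A^\circ$. With an inverse-polynomial step size, it reaches loss at most $1/d$ in polynomially many steps. ∎
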